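\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\allowdisplaybreaks

\title{Minimal prior variance of the Gini--Simpson index\\ under normalized i.i.d.\ weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prior on species frequencies induces a prior on the Gini--Simpson index, and the structure of the model limits how concentrated the latter can be. Bissiri, Corradin and Ongaro found the smallest variance of the index, at a given prior mean $\mu$, within the symmetric Dirichlet and Poisson--Dirichlet families. We consider all priors obtained by normalizing $k\ge3$ i.i.d.\ nonnegative weights, or the jumps of a subordinator ($k=\infty$), and all mixtures of such priors with a common $k$. With no moment assumption, we prove that the variance of the index exceeds $1-\mu$ times its variance under the Dirichlet prior with the same $k$ and the same mean. A construction with two-point weights shows that the factor $1-\mu$ is asymptotically optimal, uniformly in $k$, as the expected evenness tends to one. For $k=\infty$ and $\mu\to1$, the minimal variance is therefore asymptotic to $2(1-\mu)^4$, against $2(1-\mu)^3$ for the Dirichlet process. As the expected evenness tends to one, we also determine to first order the minimal variance under infinitely divisible weights and the largest prior strength of the linear Bayes estimator.

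\medskip
\noindent\textbf{Keywords:} Gini--Simpson index, Species diversity, Normalized random measures, Variance lower bound
\end{abstract}

\section{Introduction}

The diversity of a population with species frequencies $P_1,P_2,\dots$ is often summarized by the Gini--Simpson index \citep{Sim49},
\[
S=1-\sum_j P_j^2 .
\]
In a Bayesian analysis the prior is placed on the frequencies, whereas expert opinion may concern $S$ itself. It then matters which means and variances of $S$ a family of priors can produce.

\citet{BCO26} study this question for the standard models. Large variances are available in their families, so they compare the families through the \emph{smallest} variance compatible with a prior mean $\mu$. Their Proposition~2 gives this minimum over symmetric Dirichlet priors with fixed richness. Their Proposition~4 shows that the Dirichlet process attains it among Poisson--Dirichlet priors. They close by proposing an extension to the Pitman--Yor multinomial process and to finite-dimensional normalized random measures \citep{LPR20,LPR24}. We ask how far these minima can be lowered when the gamma weights behind the Dirichlet prior are replaced by weights with an arbitrary law.

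Earlier work concerns the computation of moments. \citet{Cer12,Cer14} gives prior and posterior moments of the index under Gibbs-type priors. The ratio of the sum of squares to the squared sum of i.i.d.\ positive variables is studied through Laplace transforms by \citet{FJT01} and \citet{AT07}, with an emphasis on many summands and on conditions on the tail. We are not aware of a lower bound for its variance, at a given mean, that holds for every law of the summands. Our proof starts from the same Laplace representation, which also underlies the latent variable of \citet{JLP09}, and uses the orthogonal decomposition of \citet{Hoe48}.

Our results concern the class $\cN_k$, $3\le k\le\infty$, of normalized i.i.d.\ weights and their mixtures, defined in Section~\ref{sec:models}. The contributions are the following.
\begin{itemize}
\item[(a)] No prior in $\cN_k$ reduces the Dirichlet variance of the index by a factor $1-\mu$ or smaller. The inequality is not asymptotic and holds for every $\mu\in(0,1-1/k)$.
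\item[(b)] The factor $1-\mu$ is attained up to a relative error of order $d$, where $1-d$ is the expected evenness, uniformly in $k$. For $\mu>1/2$, this locates the minimum over all fixed $k$ up to a relative error of order $(1-\mu)^2$.
\item[(c)] For infinitely divisible weights, which underlie the models proposed by \citet{BCO26} as an extension, we find the optimal factor as $d\to0$. It tends to one if and only if $kd\to0$.
\item[(d)] As $d\to0$, the prior strength of the linear Bayes estimator can exceed its Dirichlet value by the factor $1/(1-\mu)$ and, to first order, by no more.
\end{itemize}

Section~\ref{sec:models} defines the priors. Section~\ref{sec:prior} states the variance bounds, and Section~\ref{sec:post} their consequence for estimation. Section~\ref{sec:disc} discusses what is not covered. All proofs are in the appendix.

\section{Prior models}\label{sec:models}

\subsection{Finitely many weights}

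Let $Y_1,\dots,Y_k$ be i.i.d.\ nonnegative random variables, not almost surely zero, and let $T=\sum_jY_j$. Conditionally on $T>0$, set $P_j=Y_j/T$. We denote by $\cN_k$ the class of all mixtures of priors of this form. Thus the law of the weights is arbitrary and may depend on a random hyperparameter. Priors of this type are studied by \citet{FHP11} and \citet{AD22}.

We write $\cI_k\subset\cN_k$ for the mixtures in which the weights are infinitely divisible given the hyperparameter. This subclass contains the symmetric Dirichlet priors, the finite-dimensional normalized random measures of \citet{LPR24}, and the Pitman--Yor multinomial process with nonnegative strength.

\subsection{Infinitely many weights}

Let $\{Y_j\}$ be the points of a Poisson process on $(0,\infty)$ with intensity $\nu$ such that $\int\min(1,\ell)\,\nu(\mathrm d\ell)<\infty$. Let $\gamma\ge0$ be a drift, with $(\gamma,\nu)\ne(0,0)$, and put $T=\gamma+\sum_jY_j$. Conditionally on $T>0$, set $P_j=Y_j/T$. The class $\cN_\infty$ consists of all mixtures of these priors.

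It contains the homogeneous normalized random measures with independent increments \citep{Kin75,RLP03}, and the Poisson--Dirichlet priors with nonnegative strength \citep[see][Proposition~21]{PY97}. Taking $\nu$ finite, it also contains normalized i.i.d.\ weights whose number is zero-truncated mixed Poisson. If $\gamma>0$, the mass $\gamma/T$ is diffuse, and $S$ is still the probability that two draws belong to different species.

\subsection{The Dirichlet benchmark}

Put $1/\infty=0$. The evenness is the normalized index $\overline S=S/(1-1/k)$. Given $\mu\in(0,1-1/k)$, define
\begin{equation}\label{eq:theta}
\theta=\frac{\mu}{1-\mu-1/k},\qquad d=\frac1{\theta+1}.
\end{equation}
Every prior with $\E[S]=\mu$ has expected evenness $1-d$. The \emph{Dirichlet prior} with mean $\mu$ is the symmetric Dirichlet distribution with parameter $\theta/k$ if $k$ is finite, and the Dirichlet process with mass $\theta$ if $k=\infty$. It belongs to $\cN_k$, and under it the variance of $S$ equals
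\begin{equation}\label{eq:bench}
v_k(\mu)=\frac{2\mu(1-\mu)}{(\theta+2)(\theta+3)};
\end{equation}
see \citet[Sections~3.1 and~3.3]{BCO26}. All constants in the $O(\cdot)$ terms below are absolute. In particular, they do not depend on $k$.

\section{Induced prior for the Gini--Simpson index}\label{sec:prior}

\subsection{A lower bound for the variance}

Some structure is needed for a lower bound, since a prior supported on $\{S=\mu\}$ has variance zero. Our main result shows that conditional independence of identically distributed weights is enough.

\begin{proposition}\label{prop:lower}
Let $3\le k\le\infty$ and $0<\mu<1-1/k$. Every prior in $\cN_k$ with $\E[S]=\mu$ satisfies
\[
\Var(S)>(1-\mu)\,v_k(\mu).
\]
In particular, every prior in $\cN_\infty$ with mean $\mu\in(0,1)$ satisfies
\[
\Var(S)>\frac{2\mu(1-\mu)^4}{(2-\mu)(3-2\mu)}.
\]
\end{proposition}

The source of the bound is the identity
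\[
(\mu-S)\,T^2=\mu\sum_jY_j^2-(1-\mu)\sum_{i\ne j}Y_iY_j ,
\]
written here for finite $k$. A suitable law for the weights can cancel the part of the right side that is additive in the $Y_j$. No law can cancel the pairwise interaction. The work in the proof is to bound this interaction in terms of $\mu$ and $k$ alone.

\subsection{A prior that nearly attains the bound}

\begin{proposition}\label{prop:upper}
There is an absolute constant $C$ such that, for all $3\le k\le\infty$ and $0<\mu<1-1/k$, some prior in $\cN_k$ with $\E[S]=\mu$ satisfies
\[
\Var(S)\le(1+Cd)\,(1-\mu)\,v_k(\mu).
\]
The prior can be chosen with a positive density on the simplex if $k$ is finite, and without drift if $k=\infty$.
\end{proposition}

For small $d$ the construction uses two abundance levels. Each species has weight $\gamma/k$, and independently receives one extra unit with probability $\gamma/(k+2\gamma)$. For $k=\infty$ this becomes a drift $\gamma$ together with a Poisson number of unit jumps with mean $\gamma$. The index is then a function of the number of abundant species, and the mean of that number is placed exactly where the function is minimal. This is the equality point of the Kantorovich inequality. The linear fluctuation of the index vanishes there, and only the quadratic one remains. A small gamma perturbation gives the regularity in the statement.

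The optimal factor thus lies between $1-\mu$ and $\min\{1,(1+Cd)(1-\mu)\}$. The ratio of these two bounds is at most an absolute constant, and it tends to one at both ends of the range of $\mu$.

We can now return to the minimum over the richness. If $1/(1-\mu)$ is an integer, equal frequencies give variance zero. Otherwise let $k_\mu=\lceil1/(1-\mu)\rceil$, so that $v_{k_\mu}(\mu)$ is the minimum in Proposition~2 of \citet{BCO26}, before normalization of the variance.

\begin{corollary}\label{cor:min}
Let $1/2<\mu<1$, with $1/(1-\mu)$ not an integer. Let $v_*(\mu)$ be the infimum of $\Var(S)$ over all priors with mean $\mu$ that belong to $\cN_k$ for some $2\le k\le\infty$. Then
\[
1\le\frac{v_*(\mu)}{(1-\mu)\,v_{k_\mu}(\mu)}\le1+2C(1-\mu)^2 .
\]
\end{corollary}

\subsection{Infinitely divisible weights}

For finite $k$, two-point weights are not infinitely divisible. Restricting to $\cI_k$ changes the answer.

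\begin{proposition}\label{prop:id}
Let $3\le k<\infty$. As $d\to0$, uniformly in $k$,
\[
\frac{\inf\{\Var(S):\text{prior in }\cI_k,\ \E[S]=\mu\}}{v_k(\mu)}
=\frac{1+(k-1)d^2}{1+(k-1)d}\,\{1+O(d)\}.
\]
\end{proposition}

\subsection{Comparing the three classes}

Table~\ref{tab:sum} collects the results in terms of the evenness. Let $\theta\to\infty$. When $k\ll\theta$, no infinitely divisible model improves on the Dirichlet variance to first order, although general i.i.d.\ weights reduce it by the factor $1/k$. When $\theta\ll k\ll\theta^2$, infinitely divisible weights achieve the factor $\theta/k$. When $k\gg\theta^2$, both classes achieve the factor $1/\theta$, which is also the optimal one for $k=\infty$.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Weights & $3\le k<\infty$ & $k=\infty$\\
\midrule
Gamma (Dirichlet prior) & $2d^2\big(d+\frac1{k-1}\big)$ & $2d^3$\\[5pt]
Infinitely divisible & $2d^2\big(d^2+\frac1{k-1}\big)$ & $2d^4$\\[5pt]
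Arbitrary i.i.d. & $2d^2\big(1-\frac1k\big)\big(d+\frac1{k-1}\big)^2$ & $2d^4$\\
\bottomrule
\end{tabular}
\caption{Infimum of $\Var(\overline S)$ at expected evenness $1-d$, up to a factor $1+O(d)$ as $d\to0$. The last two rows allow mixtures, and for $k=\infty$ both refer to $\cN_\infty$.}\label{tab:sum}
\end{table}

\section{Linear Bayes inference for the Gini--Simpson index}\label{sec:post}

Let $\hat S_n$ be the proportion of pairs, in a sample of size $n$, that belong to different species. It is unbiased for $S$. Among affine functions of $\hat S_n$, the Bayes risk under squared error is minimized by the linear Bayes estimator \citep{Buh67},
\[
q_n\hat S_n+(1-q_n)\mu,\qquad
q_n=\frac{\Var(S)}{\Var(S)+\E[\Var(\hat S_n\mid P)]}.
\]
For Dirichlet and Poisson--Dirichlet priors with strength $\theta'$, \citet[Section~4]{BCO26} show that the posterior mean has this form, with $q_n=n(n-1)/\{(\theta'+n)(\theta'+n+1)\}$. For other priors the two estimators need not coincide. We define the \emph{strength} $\vartheta$ of a general prior by
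\[
\lim_{n\to\infty}n(1-q_n)=2(\vartheta+1),
\]
so that $\vartheta=\theta'$ in the models just mentioned.

\begin{proposition}\label{prop:strength}
Let $3\le k\le\infty$ and $0<\mu<1-1/k$, and let $\theta$ be as in \eqref{eq:theta}. Every prior in $\cN_k$ with mean $\mu$ satisfies
\[
\vartheta+3\le\frac{\theta+3}{1-\mu}\left(1+\frac3{\sqrt{2\theta}}\right).
\]
The priors of Proposition~\ref{prop:upper} satisfy $\vartheta+3=\{1+O(\theta^{-1/2})\}(\theta+3)/(1-\mu)$ as $\theta\to\infty$, uniformly in $k$.
\end{proposition}

For $k=\infty$, a Poisson--Dirichlet prior with mean $\mu$ has strength at most $\theta=\mu/(1-\mu)$. Over $\cN_\infty$, the supremum of the strength is asymptotic to $\theta^2$ as $\mu\to1$.

\section{Discussion}\label{sec:disc}

Within $\cN_k$, the Dirichlet variance can be improved by essentially the factor $1-\mu$. Little can be gained when low diversity is expected, and much when high diversity is expected. An opinion on $S$ that is sharper than Proposition~\ref{prop:lower} allows must be expressed by a prior outside this class.

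Three questions remain open. First, the proof of Proposition~\ref{prop:lower} uses $k\ge3$, and we make no claim for $k=2$. Second, for fixed $d$ we bound the minimal variance from both sides but do not find it exactly. Third, a general prior on the richness leads outside $\cN_k$. Proposition~\ref{prop:lower} still applies conditionally on each value $k\ge3$ of the richness, but we have not optimized jointly over the richness distribution and the law of the weights.

\appendix

\section{Preliminary results}

Throughout the appendix $3\le k\le\infty$, and
\[
\eps=\frac1k,\quad H=1-S,\quad D=1-\overline S=\frac{H-\eps}{1-\eps},\quad e=1-d,\quad h=1-\mu,\quad \Pi=(1+d)(1+2d).
\]
Thus $\E[D]=d\in(0,1)$, $h=d+\eps e$ and $1-h=(1-\eps)e$. We work with
\[
V=6\Var(D)=\frac{6\Var(S)}{(1-\eps)^2}.
\]
By \eqref{eq:bench}, the value of $V$ under the Dirichlet prior is
\begin{equation}\label{eq:V0}
V_0=\frac{2hb_0}{1-\eps},\qquad\text{where}\quad b_0=\frac{6d^2e}{\Pi}.
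\end{equation}

\subsection{Moments of the index through tilted cumulants}

Fix the hyperparameter, and consider the weights before conditioning on $T>0$. For $u>0$ let $L(u)=\E[\exp(-uT)]$, and let $\E_u$ denote expectation under the law tilted by $\exp(-uT)/L(u)$. Under this law the weights are still i.i.d.\ if $k$ is finite. If $k=\infty$, they form a Poisson process with intensity $\exp(-u\ell)\nu(\mathrm d\ell)$. Let $x,y,z,w$ be the first four cumulants of $uT$ under $\E_u$, as functions of $u$. Define
\[
\av f=\frac1{\Pr(T>0)}\int_0^\infty f(u)L(u)\,\frac{\mathrm du}u ,
\]
averaged over the hyperparameter in the case of a mixture. This is an integral with respect to a positive measure. For a bounded function $\varphi$ of the frequencies and an integer $i\ge1$, the gamma integral gives
\begin{equation}\label{eq:gamma}
\av{\E_u[(uT)^i\varphi]}=(i-1)!\,\E[\varphi].
\end{equation}
Here $(uT)^i\varphi$ is set to zero on $\{T=0\}$, and the right side is the prior expectation.

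\begin{lemma}\label{lem:mom}
For every prior in $\cN_k$, all nonconstant monomials in $x,y,z,w$ are integrable. With $a=\av{xy}$, $b=\av{y^2}$ and $c=\av{x^2y}$, we have $\av x=1$, $\av y=d$, and
\begin{align*}
\av{x^2}&=e, & \av z&=2d-a, & \av{x^3}&=2e-2a,\\
\av{xz}&=3a-b-c, & \av w&=6d-6a+b+c, & \av{x^4}&=6e-6a-3c.
\end{align*}
Moreover $6\,\E[D^2]=\av w+b+2b/(k-1)$, so that
\begin{equation}\label{eq:V}
V=6de-6a+c+\frac{2b}{1-\eps}.
\end{equation}
\end{lemma}

\begin{proof}
Give $x,y,z,w$ the degrees $1,2,3,4$, and let $f$ be a monomial of degree $i\ge1$. Cumulants are homogeneous polynomials in moments, so Lyapunov's inequality gives $|f|\le C_i\E_u[(uT)^i]$. Hence $f$ is integrable by \eqref{eq:gamma}. Also $|f|L\le C_i\E[(uT)^i\exp(-uT)]$, which tends to zero as $u\to0$ and as $u\to\infty$ by bounded convergence.

Equation \eqref{eq:gamma} with $i=1$ gives $\av x=1$. For finite $k$, the variable $(uT)^2D$ is $k$ times the unbiased sample variance of $uY_1,\dots,uY_k$. These variables have tilted cumulants $\eps x,\eps y,\eps z,\eps w$. The usual formulas for the mean and variance of a sample variance give
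\[
\E_u[(uT)^2D]=y,\qquad \Var_u\{(uT)^2D\}=w+\frac{2y^2}{k-1}.
\]
For $k=\infty$ we have $(uT)^2D=\sum_j(uY_j)^2$, and the same formulas follow from Campbell's theorem. Now \eqref{eq:gamma} with $i=2$ and $i=4$ gives $\av y=d$ and the formula for $\E[D^2]$.

The $i$th cumulant equals $(-u)^i(\log L)^{(i)}(u)$. Therefore
\[
uL'=-xL,\qquad ux'=x-y,\qquad uy'=2y-z,\qquad uz'=3z-w .
\]
Since $fL$ vanishes at both ends, integration by parts gives $\av{uf'}=\av{xf}$. Taking $f=x,\,y,\,x^2,\,xy,\,z,\,x^3$ in turn gives the six displayed identities, in the order listed. Substituting $\av w$ into $6\E[D^2]-6d^2$ gives \eqref{eq:V}.
\end{proof}

\subsection{A decomposition of the variance}

\begin{lemma}\label{lem:ineq}
For a prior in $\cN_k$, put $\xi=(1+d)a-2de$ and $N=e^2+2d(2+d)/(1-\eps)$. There are numbers $A,B\ge0$ such that
\begin{gather}
V=A+B+\frac{2h^2b}{1-\eps},\label{eq:dec}\\
A=Nb-d(2+d)V-12d\xi-6d^2e^2,\label{eq:lin}\\
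(2hb-\xi)^2\le2dB,\qquad \xi^2\le dB,\label{eq:csB}\\
\Big(V+4\xi-\frac{2hb}{1-\eps}\Big)^2\le A\,\Big\{V+2e(1-3d)+\frac{2(1-2\eps)b}{1-\eps}\Big\}.\label{eq:csA}
\end{gather}
\end{lemma}

\begin{proof}
Let $r=ey-dx^2$, $g=x^2+2y-2x$ and $A=\av{r^2}$. By Lemma~\ref{lem:mom},
\begin{align*}
A&=e^2b-d(2+d)c-6d^2a+6d^2e,\\
\av{rg}&=c+2eb-2(1-2d)a-2de,\\
\av{g^2}&=2e-6a+c+4b .
\end{align*}
Eliminate $c$ by \eqref{eq:V}, and write $(1+d)a=\xi+2de$. The first line becomes \eqref{eq:lin}, and the inequality $\av{rg}^2\le A\av{g^2}$ becomes \eqref{eq:csA}.

Next, the matrix
\[
\Sigma=\begin{pmatrix}w+2\eps y^2&z\\ z&y\end{pmatrix}
\]
is positive semidefinite for every $u$. For finite $k$, it is $k$ times the tilted covariance matrix of $(Z^2,Z)$, where $Z=uY_1-\eps x$. For $k=\infty$, it is the Gram matrix of $(u\ell)^2$ and $u\ell$ with respect to the tilted intensity. Thus $[F,G]=\av{F^\top\Sigma G}$ is a positive semidefinite bilinear form. Take
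\[
F=(e,\,-2dx)^\top,\qquad G=(1,\,x-2)^\top,\qquad G_0=(0,\,1)^\top,\qquad B=[F,F].
\]
By Lemma~\ref{lem:mom} and $h=d+\eps e$,
\begin{gather*}
B=6de^2-6e(1+d)a+e(1+d+2h)b+(1+d)^2c,\\
[F,G]=2hb-\xi,\qquad [G,G]=2d-(1-2\eps)b\le2d,\qquad [F,G_0]=-\xi,\qquad [G_0,G_0]=d .
\end{gather*}
The Cauchy--Schwarz inequality gives \eqref{eq:csB}. Finally,
\[
A+B=6de-6a+c+2e(1+h)b,\qquad e(1+h)=\frac{1-h^2}{1-\eps},
\]
and comparison with \eqref{eq:V} gives \eqref{eq:dec}.
\end{proof}

\section{Proofs of main results}

\subsection{Proof of Proposition~\ref{prop:lower}}

Suppose that some prior in $\cN_k$ with mean $\mu$ has $V\le hV_0$. Mixing it with the Dirichlet prior with the same mean keeps it in $\cN_k$, and changes $V$ linearly in the mixing proportion. We may therefore assume that $V=hV_0$. Put
\[
\Lambda=2hb_0,\qquad \alpha=\frac A{h\Lambda}\ge0,\qquad \beta=\frac B{h\Lambda}\ge0,\qquad s=\alpha+\beta,\qquad t=-\frac\xi\Lambda .
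\]
By \eqref{eq:V0} and \eqref{eq:dec},
\begin{equation}\label{eq:norm}
V=\frac{h\Lambda}{1-\eps},\qquad V_0-V=e\Lambda,\qquad \frac b{b_0}=1-(1-\eps)s .
\end{equation}
We derive three inequalities for $\alpha,\beta,t$ that do not involve $k$, and then show that they are incompatible.

\medskip\noindent\emph{Step 1.} The first inequality in \eqref{eq:csB} reads $\beta\ge(b_0/d)(b/b_0+t)^2$. Since $X^2\ge2X-1$ for real $X$, and $b/b_0\ge1-s$,
\begin{equation}\label{eq:one}
\frac{\Pi}{6de}\,\beta\ge1-2s+2t .
\end{equation}

\noindent\emph{Step 2.} We have $Nb_0-d(2+d)V_0=e\Pi b_0=6d^2e^2$. Hence \eqref{eq:lin} can be written as
\[
A=-N(b_0-b)+d(2+d)(V_0-V)-12d\xi .
\]
Dividing by $\Lambda$ and using \eqref{eq:norm},
\[
12dt=h\alpha+\frac Mh\,s-de(2+d),\qquad M=\frac{(1-\eps)e^2}2+d(2+d).
\]
Let $h_*=(1+2d)/3$. Since $\eps\le1/3$, we have $h\le h_*$ and $M\ge3h_*^2$. It follows that $M/h\ge3h_*$, and that
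\[
h+\frac Mh-4h_*\ge\frac{(h_*-h)(3h_*-h)}h\ge0 .
\]
Therefore
\begin{equation}\label{eq:two}
12dt\ge(1+2d)\Big(\frac43\alpha+\beta\Big)-de(2+d).
\end{equation}

\noindent\emph{Step 3.} Put $\omega=e+4t-s$. By \eqref{eq:norm}, the left side of \eqref{eq:csA} equals $\Lambda^2\omega^2$. Since $b\le b_0$, the expression in braces in \eqref{eq:csA} is at most
\[
V_0-e\Lambda+2e(1-3d)+\frac{2(1-2\eps)b_0}{1-\eps}
=\frac{2e^2}{1+2d}-e\Lambda\le\frac{2e^2(1+d-6d^3)}\Pi .
\]
The equality uses $h+1-2\eps=(1-\eps)(1+d)$, and the inequality uses $\Lambda\ge2db_0$. As $\Lambda/h=12d^2e/\Pi$, we obtain
\begin{equation}\label{eq:three}
6d^2\omega^2\le e(1+d-6d^3)\,\alpha .
\end{equation}

\noindent\emph{Step 4.} Inserting \eqref{eq:two} into the definition of $\omega$ and into \eqref{eq:one} gives, respectively,
\[
9d\omega\ge3de^2+3e\beta+(4-d)\alpha,\qquad
\frac{7-4d}{3e}\,\beta\ge\frac{4+d+d^2}6+\frac{2-14d}{9d}\,\alpha .
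\]
Eliminating $\beta$ yields $9d\omega\ge p+q\alpha$, where
\[
p=\frac{3e^2(4+15d-7d^2)}{2(7-4d)}>0,\qquad q=\frac{2+10d+7d^2-10d^3}{d(7-4d)}>0 .
\]
By \eqref{eq:three},
\[
e(1+d-6d^3)\,\alpha\ge\frac2{27}(p+q\alpha)^2\ge\frac8{27}\,pq\,\alpha .
\]
The middle term is positive, so $\alpha>0$. Dividing by $\alpha$ and clearing denominators gives $Q(d)\le0$, where
\begin{align*}
Q(d)&=4(1-d)(4+15d-7d^2)(2+10d+7d^2-10d^3)-9d(7-4d)^2(1+d-6d^3)\\
&=32-193d+439d^2-316d^3+1726d^4-1948d^5+584d^6\\
&=(32-193d+300d^2)+d^2(139-316d+362d^2)+d^4(1-d)(1364-584d).
\end{align*}
The first two quadratics are positive, because $193^2=37249<38400$ and $316^2=99856<201272$. The last term is nonnegative on $[0,1]$. So $Q(d)>0$, a contradiction.

The bound for $k=\infty$ follows from \eqref{eq:bench} with $\theta=\mu/(1-\mu)$. \qed

\subsection{Proof of Proposition~\ref{prop:upper}}

\emph{Construction.} For $0<m\le1/6$, let $\gamma>0$ solve $4\gamma(1+\eps\gamma)=1/m$, and put $\lambda=\gamma/(1+2\eps\gamma)$. For finite $k$, let $Y_j$ be $\eps\gamma$ plus a Bernoulli variable with mean $\eps\lambda$, and let $J$ be the number of successes. For $k=\infty$, take drift $\gamma$ and $\nu=\lambda\delta_1$, and let $J$ be the number of jumps. In both cases $T=\gamma+J$ and $\E[J]=\lambda$.

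We have $m+\eps=m(1+2\eps\gamma)^2$. Comparing coefficients of $J$ then shows that
\[
J(1-\eps J)=m(J+\gamma)^2-(m+\eps)(J-\lambda)^2 .
\]
Consequently
\begin{equation}\label{eq:H}
H=\eps+\frac{J(1-\eps J)}{(J+\gamma)^2}=(m+\eps)(1-R^2),\qquad R=\frac{J-\lambda}{J+\gamma}.
\end{equation}

\emph{Moments.} The variance of $J$ is
\[
\tau=\lambda(1-\eps\lambda)=\frac1{4(m+\eps)}=m(\lambda+\gamma)^2,
\]
and $\tau\ge1/2$. With $W=(J-\lambda)/\sqrt\tau$, we have
\[
R=\frac{\sqrt m\,W}{1+\sqrt m\,W},\qquad 1+\sqrt m\,W\ge\frac\gamma{\lambda+\gamma}\ge\frac12 .
\]
The cumulant of $J$ of any order $i\ge2$ is at most $C_i\tau$ in absolute value. So each moment of $W$ is bounded uniformly in $k$ and $m$. The cumulants of orders three, four and five are
\[
\tau(1-2\eps\lambda),\qquad \tau(1-6\eps\tau),\qquad \tau(1-2\eps\lambda)(1-12\eps\tau),
\]
and $1-2\eps\lambda=2\sqrt{m\tau}$. Therefore
\[
\E[W^3]=2\sqrt m,\qquad \E[W^4]=3-2\eps+4m,\qquad \E[W^5]=O(\sqrt m).
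\]
For $i=2,4$ we have $(1+X)^{-i}=1-iX+O(X^2)$, uniformly in $X\ge-1/2$. Hence
\[
\E[R^2]=m\{1+O(m)\},\qquad \E[R^4]=m^2\{3-2\eps+O(m)\}.
\]
Write $h(m)=\E[H]$ and $d(m)=\E[D]$ under this prior. Equation \eqref{eq:H} gives
\begin{gather*}
h(m)=(m+\eps)\{1+O(m)\},\qquad d(m)=m\{1+O(m)\},\\
\Var(S)=2(1-\eps)(m+\eps)^2m^2\{1+O(m)\}.
\end{gather*}
Choose an absolute $m_0\le1/6$ such that $m/2\le d(m)\le2m$ for $m\le m_0$, and put $d_0=m_0/3$. The function $d(m)$ is continuous. So each $d\le d_0$ equals $d(m)$ for some $m\in[d/3,3d]$, and lies strictly between the values at the endpoints of this interval. Since $v_k(\mu)=2(1-\eps)hd^2e/\Pi$, every such $m$ gives
\[
\Var(S)=h\,v_k(\mu)\{1+O(d)\}.
\]

\emph{Regularization.} Fix $k$ and $d\le d_0$. For finite $k$, replace the constant $\eps\gamma$ in each weight by an independent gamma variable with shape $\eps\gamma/\eta$ and scale $\eta$. The frequencies then have a positive density. For $k=\infty$, replace the drift by jumps with intensity $(\gamma/\eta)\ell^{-1}\exp(-\ell/\eta)\,\mathrm d\ell$. Their sum has mean $\gamma$ and variance $\gamma\eta$, and the sum of their squares has mean $\gamma\eta$.

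In both cases the first two moments of $S$ are continuous in $m$. As $\eta\to0$ they converge to the unperturbed moments, uniformly on $[d/3,3d]$. For small $\eta$, the intermediate value theorem gives $m_\eta$ in this interval for which $\E[D]=d$ exactly. Along a subsequence, $m_\eta$ converges to some $m$ with $d(m)=d$, and the variances converge as well. The claimed bound follows for small $\eta$ along this subsequence, after increasing $C$ by one.

Finally, for $d>d_0$ the Dirichlet prior itself works, because $h\ge d$ implies $h(1+d/d_0^2)\ge1$. \qed

\subsection{Proof of Corollary~\ref{cor:min}}

Since $S\le1-1/k$, a prior in $\cN_k$ with mean $\mu$ has $k\ge k_\mu\ge3$ and $\mu<1-1/k$. By \eqref{eq:theta} and \eqref{eq:bench}, $v_k(\mu)$ increases with $k$. Proposition~\ref{prop:lower} now gives the lower bound. For $k=k_\mu$,
\[
d=\frac{k_\mu h-1}{k_\mu-1}<\frac h{k_\mu-1}\le\frac{h^2}\mu\le2h^2,
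\]
and Proposition~\ref{prop:upper} gives the upper bound. \qed

\subsection{Proof of Proposition~\ref{prop:id}}

For a prior in $\cI_k$, the total $T$ is nonnegative and infinitely divisible given the hyperparameter. Its drift and L\'evy measure define a companion prior in $\cN_\infty$. Conversely, every prior in $\cN_\infty$ is such a companion. The quantities $d,a,b,c,\xi$ depend only on the conditional laws of $T$ and on the mixing distribution, so the two priors share them. If $V_\infty$ is the value of $V$ for the companion, \eqref{eq:V} gives
\[
V=V_\infty+\frac{2b}{k-1}.
\]
Put $\kappa=2d^2+2/(k-1)$ and $N_\infty=1+2d+3d^2$.

Apply Lemma~\ref{lem:ineq} to the companion, for which $\eps=0$ and $h=d$. Equations \eqref{eq:dec} and \eqref{eq:csB} give $V_\infty\ge\xi^2/d+2d^2b$. Equation \eqref{eq:lin} gives $N_\infty b\ge6d^2e^2+12d\xi$. Minimizing over $\xi$,
\[
V\ge\frac{\xi^2}d+\frac\kappa{N_\infty}(6d^2e^2+12d\xi)
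\ge6\kappa d^2\Big(\frac{e^2}{N_\infty}-\frac{6\kappa d}{N_\infty^2}\Big)\ge6\kappa d^2(1-10d).
\]
The last step uses $e^2\ge(1-4d)N_\infty$ and $\kappa\le N_\infty\le N_\infty^2$.

For the reverse bound, take as companion the prior of Proposition~\ref{prop:upper} with $k=\infty$, so that $V_\infty=12d^4\{1+O(d)\}$. Since $w\ge0$ for infinitely divisible $T$, Lemma~\ref{lem:mom} gives $b\le\av w+b=6d^2+V_\infty$. Thus $V\le6\kappa d^2\{1+O(d)\}$.

It remains to divide by $V_0$, which by \eqref{eq:V0} equals $12d^2\{d+1/(k-1)\}\{1+O(d)\}$. \qed

\subsection{Proof of Proposition~\ref{prop:strength}}

The variance formula for a $U$-statistic of order two \citep{Hoe48} gives
\[
\Var(\hat S_n\mid P)=\frac{4(n-2)(\sum_jP_j^3-H^2)+2H(1-H)}{n(n-1)} .
\]
Since $\E[H^2]=h^2+\Var(S)$ and $\Var(S)>0$, it follows that
\[
\vartheta+3=\frac{2\,(\E[\sum_jP_j^3]-h^2)}{\Var(S)} .
\]
We have $\E_u[\sum_j(uY_j)^3]=z+3\eps xy+\eps^2x^3$. By \eqref{eq:gamma} with $i=3$ and Lemma~\ref{lem:mom},
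\[
\E\Big[\sum_jP_j^3\Big]-h^2=(1-\eps)^2de-\frac{(1-\eps)(1-2\eps)}2\,a
=\frac{1-\eps}{1+d}\Big\{deh-\frac{1-2\eps}2\,\xi\Big\}.
\]
Write $\Var(S)=\rho\,v_k(\mu)$. As $v_k(\mu)=2(1-\eps)hd^2e/\Pi$ and $(1+2d)/d=\theta+3$, we obtain
\[
\vartheta+3=\frac{\theta+3}\rho\Big\{1-\frac{(1-2\eps)\xi}{2deh}\Big\}.
\]
By \eqref{eq:csB}, \eqref{eq:dec} and \eqref{eq:V0}, $\xi^2\le dV=\rho dV_0\le18\rho ehd^3$. Hence
\[
\frac{|\xi|}{2deh}\le3\sqrt{\frac\rho{2h\theta}} .
\]
Proposition~\ref{prop:lower} gives $\rho>h$, and the first claim follows. The priors of Proposition~\ref{prop:upper} have $h<\rho\le h(1+Cd)$, which gives the second. \qed

\end{document}
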